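\documentclass[12pt]{article}
\usepackage[margin=2.2truecm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\CI}{\mathcal{I}}
\newcommand{\CJ}{\mathcal{J}}
\newcommand{\CS}{\mathcal{S}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}

\title{A short proof of the sign rule for two-customer inequalities in the
generalized maximal covering location problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the linear programming (LP) relaxation of the generalized
maximal covering location problem (GMCLP), in which customer weights have
arbitrary signs. Lv, Yu, Liang, Chen, and Dai strengthened this relaxation with
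one inequality for each ordered pair of customers. They proved a sign rule: the
same bound is reached using only the pairs whose first customer has a
nonnegative weight and whose second has a negative weight. Their proof passes
through a coupled system of optimality conditions and a case analysis over the
signs of the two customers. We replace both steps with one explicit formula. It
turns any feasible point of the restricted relaxation into a feasible point of
the full relaxation, with the same facility variables and no loss in the
objective. The same idea proves the sign rule for dominance inequalities.
\end{abstract}

\section{Introduction}

In the maximal covering location problem of \citet{Church1974}, a planner
selects $p$ sites and collects the weight of every customer within reach of a
selected site. \citet{Berman2009} allowed some weights to be negative, so that
covering a customer may incur a penalty, and gave a mixed integer programming
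(MIP) model for the resulting generalized maximal covering location problem
(GMCLP).

Negative weights can make the linear programming (LP) bound of this model very
weak. To tighten it, \citet{Lv2024} added a \emph{two-customer inequality} for
each ordered pair $(j,r)$ of customers. Their main theoretical result
\citep[Theorem~5.2]{Lv2024}, which we call the \emph{sign rule}, says that the
pairs with weights $w_j\ge0>w_r$ already give the bound of the whole family.
This justifies their separation algorithm, which inspects only such pairs. They
also proved a sign rule for the subfamily of \emph{dominance inequalities}
\citep[Theorem~4.3]{Lv2024}.

\subsection{Contributions and outlines}

Our aim is to give a simpler proof of the sign rule. The restricted LP
relaxation imposes a list of upper bounds on each customer with a nonnegative
weight. We form the same list for \emph{every} customer, whatever the sign of
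its weight, and assign to the customer the smallest entry. All customers then
obey one formula, so feasibility can be checked without looking at their signs.
This gives the following.
\begin{itemize}
\item We prove the sign rule for two-customer inequalities in full generality
(Theorem~\ref{thm:main}). All the inequalities of the family follow at once from
a single set inclusion. The proof uses no optimality conditions, no duality, and
no auxiliary results.
\item We prove the sign rule for dominance inequalities in the same way
(Theorem~\ref{thm:dom}).
\end{itemize}

Section~\ref{sec:lit} discusses the earlier proofs and the origins of the ideas
used here, and Section~\ref{sec:form} recalls the model.
Sections~\ref{sec:dom} and~\ref{sec:two} treat the dominance and two-customer
inequalities, respectively, and can be read independently.
Section~\ref{sec:con} concludes.

\subsection{Literature review}\label{sec:lit}

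The closest work is \citet{Lv2024}, which contains the only earlier proofs of
the two sign rules that we know of. Those proofs take an optimal solution of the
restricted relaxation that satisfies a coupled system of equations. The variable
of a negative-weight customer is a maximum involving the nonnegative-weight
customers, and the variable of a nonnegative-weight customer is a minimum
involving the negative-weight customers. The omitted inequalities are then
verified for each of the three remaining sign patterns by comparing the indices
that attain these extrema. For dominance inequalities, the last pattern splits
into four subcases. For two-customer inequalities, it requires comparing both
terms of a maximum with all three terms of a minimum, and instances whose
weights all have one sign are handled separately. The minima in our formulas
\eqref{eq:dommap} and \eqref{eq:map} are the expressions that \citet{Lv2024} use
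for nonnegative-weight customers. Our step is to apply them to negative-weight
customers too, as the definition of a new point. This removes the maxima, the
coupled system, and the sign patterns.

The inequalities themselves have a counterpart in multilinear $0$--$1$
optimization. After all variables are complemented, two-customer inequalities
become the 2-link inequalities of \citet{Crama2017}, whose generalizations
include the flower inequalities of \citet{DelPia2018} and the spanning-tree
inequalities of \citet{Dettori2026}. The fact that inequalities of this kind can
be chained was used by \citet[Lemma~3]{Schutte2023}, together with
Fourier--Motzkin elimination, to compute projections of the extended flower
relaxation. That lemma concerns removing variables, and does not involve the
signs of the objective coefficients.

Finally, the device behind our proof is classical. Formula \eqref{eq:map} has
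the form $\inf_s\{f(s)+d(\cdot,s)\}$ of the Lipschitz extension of
\citet{McShane1934} and \citet{Whitney1934}, with an asymmetric distance $d$;
see \citet{Daniilidis2025} for extensions in the asymmetric setting. None of the
results mentioned in this subsection is assumed below.

\section{MIP formulation}\label{sec:form}

We keep the notation of \citet{Lv2024}:
\begin{itemize}
\item $\CI$ and $\CJ$: the finite sets of candidate sites and of customers;
\item $\CI_j\subseteq\CI$: the sites that reach customer $j$;
\item $w_j\in\mathbb{R}$: the weight of customer $j$, with
$\N=\{j\in\CJ : w_j<0\}$;
\item $p\in\{0,1,\dots,|\CI|\}$: the number of sites to select.
\end{itemize}
Any of the sets $\CI_j$, $\N$, and $\CJ\setminus\N$ may be empty. For
$\CS\subseteq\CI$, write $y(\CS)=\sum_{i\in\CS}y_i$.

The model of \citet{Berman2009} has a binary variable $y_i$ for selecting site
$i$ and a binary variable $x_j$ for covering customer $j$. Its LP relaxation
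maximizes $w^\top x$ subject to
\begin{subequations}\label{eq:lp}
\begin{align}
& y(\CI)=p, \label{eq:card}\\
& x_j\le y(\CI_j), && \forall~j\in\CJ\setminus\N, \label{eq:pos}\\
& x_j\ge y_i, && \forall~j\in\N,~i\in\CI_j, \label{eq:neg}\\
& x\in[0,1]^{\CJ},\quad y\in[0,1]^{\CI}. \label{eq:box}
\end{align}
\end{subequations}

\section{Dominance inequalities}\label{sec:dom}

Let $\A$ be the set of pairs $(j,r)$ of distinct customers with
$\CI_j\subseteq\CI_r$. For such a pair, covering $j$ entails covering $r$, which
is expressed by the dominance inequality $x_j\le x_r$. Let $\A^{+-}$ consist of
the pairs in $\A$ with $j\in\CJ\setminus\N$ and $r\in\N$. The following is
Theorem~4.3 of \citet{Lv2024}.

\begin{theorem}\label{thm:dom}
The linear programs
\begin{align}
&\max\left\{w^\top x \,:\, \eqref{eq:lp},~x_j\le x_r,
  ~\forall~(j,r)\in\A\right\}, \label{eq:domall}\\
&\max\left\{w^\top x \,:\, \eqref{eq:lp},~x_j\le x_r,
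  ~\forall~(j,r)\in\A^{+-}\right\} \label{eq:dompm}
\end{align}
have equal optimal values.
\end{theorem}

\begin{proof}
Problem \eqref{eq:dompm} is a relaxation of \eqref{eq:domall}. Conversely, let
$(x,y)$ be feasible for \eqref{eq:dompm}, and set
\begin{equation}\label{eq:dommap}
\bar x_j=\min\bigl(\{1,\,y(\CI_j)\}\cup
  \{x_s \,:\, s\in\N,~\CI_j\subseteq\CI_s\}\bigr),\quad\forall~j\in\CJ.
\end{equation}
By \eqref{eq:neg} and \eqref{eq:box}, each term of this minimum is nonnegative
and is at least $y_i$ for every $i\in\CI_j$. As also
$\bar x_j\le\min\{1,y(\CI_j)\}$, the point $(\bar x,y)$ satisfies \eqref{eq:lp}.
If $\CI_j\subseteq\CI_r$, then $y(\CI_j)\le y(\CI_r)$, and every other term for
$r$ is also a term for $j$, so $\bar x_j\le\bar x_r$. Hence $(\bar x,y)$ is
feasible for \eqref{eq:domall}.

For $j\in\CJ\setminus\N$, each term is an upper bound imposed on $x_j$ in
\eqref{eq:dompm}, so $\bar x_j\ge x_j$. For $j\in\N$, taking $s=j$ gives
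$\bar x_j\le x_j$. Thus $w^\top\bar x\ge w^\top x$.
\end{proof}

\section{Two-customer inequalities}\label{sec:two}

In this section, we first state and prove the main theorem, and then record what
else the construction gives.

\subsection{The sign rule}

If customer $j$ is covered and customer $r$ is not, then some selected site lies
in $\CI_j\setminus\CI_r$. The two-customer inequality for the pair $(j,r)$
expresses this as
\begin{equation}\label{eq:two}
x_j\le x_r+y(\CI_j\setminus\CI_r).
\end{equation}
The following is Theorem~5.2 of \citet{Lv2024}.

\begin{theorem}\label{thm:main}
The linear programs
\begin{align}
&\max\left\{w^\top x \,:\, \eqref{eq:lp},~\eqref{eq:two}
  \text{ for all distinct } j,r\in\CJ\right\}, \label{eq:all}\\
&\max\left\{w^\top x \,:\, \eqref{eq:lp},~\eqref{eq:two}
  \text{ for all } j\in\CJ\setminus\N,~r\in\N\right\} \label{eq:pm}
\end{align}
have equal optimal values.
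\end{theorem}

\begin{proof}
Problem \eqref{eq:pm} is a relaxation of \eqref{eq:all}. Conversely, let $(x,y)$
be feasible for \eqref{eq:pm}. Let $\B$ consist of the pairs $(1,\CI)$,
$(0,\varnothing)$, and $(x_s,\CI_s)$ for $s\in\N$, and set
\begin{equation}\label{eq:map}
\bar x_j=\min_{(c,\CS)\in\B}\bigl\{c+y(\CI_j\setminus\CS)\bigr\},
\quad\forall~j\in\CJ.
\end{equation}
We check that $(\bar x,y)$ is feasible for \eqref{eq:all} and that
$w^\top\bar x\ge w^\top x$.

\smallskip\noindent\emph{Constraints \eqref{eq:lp}.}
All terms in \eqref{eq:map} are nonnegative, and the first two pairs give
$\bar x_j\le1$ and $\bar x_j\le y(\CI_j)$. Let $i\in\CI_j$ and $(c,\CS)\in\B$.
If $i\in\CS$, then $y_i\le c$ by \eqref{eq:neg} or \eqref{eq:box}; otherwise
$y_i\le y(\CI_j\setminus\CS)$. Hence $y_i\le\bar x_j$.

\smallskip\noindent\emph{Inequalities \eqref{eq:two}.}
For any $j,r\in\CJ$ and $(c,\CS)\in\B$, the inclusion
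$\CI_j\setminus\CS\subseteq(\CI_r\setminus\CS)\cup(\CI_j\setminus\CI_r)$ and
$y\ge0$ give
\[
c+y(\CI_j\setminus\CS)\le c+y(\CI_r\setminus\CS)+y(\CI_j\setminus\CI_r).
\]
Minimizing both sides over $\B$ yields
$\bar x_j\le\bar x_r+y(\CI_j\setminus\CI_r)$.

\smallskip\noindent\emph{Objective value.}
For $j\in\CJ\setminus\N$, the terms $1$, $y(\CI_j)$, and
$x_s+y(\CI_j\setminus\CI_s)$ of \eqref{eq:map} are the upper bounds imposed on
$x_j$ in \eqref{eq:pm}, so $\bar x_j\ge x_j$. For $j\in\N$, the pair
$(x_j,\CI_j)$ gives $\bar x_j\le x_j$. Thus $w_j\bar x_j\ge w_jx_j$ for every
$j\in\CJ$.
\end{proof}

The next example illustrates the construction. It also shows that the feasible
regions of \eqref{eq:all} and \eqref{eq:pm} can differ, so the omitted
inequalities are in general not implied by the retained constraints.

\begin{example}
Let $\CI=\{1,2,3,4\}$ and $p=1$, and take three customers with $w=(1,-1,-1)$,
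$\CI_1=\{1,2,3\}$, $\CI_2=\{1,2\}$, and $\CI_3=\{1,2,4\}$. The point with
$x=(\frac14,\frac14,1)$ and $y=(\frac14,\frac14,\frac14,\frac14)$ is feasible
for \eqref{eq:pm} but violates $x_3\le x_2+y_4$. Formula \eqref{eq:map} gives
\[
\bar x_1=\min\{1,\tfrac34,\tfrac12,\tfrac54\}=\tfrac12,\quad
\bar x_2=\min\{1,\tfrac12,\tfrac14,1\}=\tfrac14,\quad
\bar x_3=\min\{1,\tfrac34,\tfrac12,1\}=\tfrac12.
\]
The new point satisfies all six two-customer inequalities, and the objective
value rises from $-1$ to $-\frac14$.
\end{example}

\subsection{Consequences for the LP relaxation}

If $\N=\varnothing$ or $\N=\CJ$, then \eqref{eq:lp} is the entire constraint set
of \eqref{eq:pm}. By Theorem~\ref{thm:main}, the two-customer inequalities then
leave the LP bound unchanged, which is Corollary~5.3 of \citet{Lv2024}. Since
our proof compares the objective values term by term, it also compares the
optimal solutions.

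\begin{corollary}
If $w_j\ne0$ for all $j\in\CJ$, then problems \eqref{eq:all} and \eqref{eq:pm}
have the same set of optimal solutions.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}, every optimal solution of \eqref{eq:all} is optimal
for \eqref{eq:pm}. Conversely, let $(x,y)$ be optimal for \eqref{eq:pm}, and
define $\bar x$ by \eqref{eq:map}. The point $(\bar x,y)$ is also feasible for
\eqref{eq:pm}, so the nonnegative numbers $w_j(\bar x_j-x_j)$ have a nonpositive
sum. They all vanish, and hence $x=\bar x$. Thus $(x,y)$ is feasible, and
therefore optimal, for \eqref{eq:all}.
\end{proof}

\begin{remark}
The constructions \eqref{eq:dommap} and \eqref{eq:map} leave $y$ unchanged and
make no use of \eqref{eq:card}. Theorems~\ref{thm:dom} and~\ref{thm:main}
therefore remain true when \eqref{eq:card} is replaced by any linear constraints
on $y$ alone, such as a budget, minimum distances between facilities, or
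branching decisions on the facility variables.
\end{remark}

\section{Conclusion}\label{sec:con}

We have given short, self-contained proofs of the sign rules of \citet{Lv2024}
for the two-customer and dominance inequalities of the GMCLP. In both proofs,
each customer receives the largest value that the restricted relaxation would
allow to a nonnegative-weight customer with the same set of sites. This one
assignment satisfies the whole family of inequalities and does not decrease any
term of the objective.

\end{document}
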